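# A Short Proof of the Asymptotic Normality of Concept Activation Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Concept Activation Vector (CAV) is the slope of a linear classifier that separates a few examples of a concept from $N$ randomly drawn reference examples. For ridge-penalized logistic regression, Wenkmann and Garreau (2026) proved that this vector is asymptotically normal as $N\to\infty$. We give a shorter proof, in which the logistic function is never approximated and the fluctuations of the intercept are never computed. It rests on an exact identity: for every $N$, the CAV minimizes the average of one explicit convex function under a probability measure that differs from the empirical distribution of the references by a mass of at most $n/N$, where $n$ is the number of concept examples. A single Taylor expansion then gives the theorem, with the same covariance matrix. The proof uses only one of the four original assumptions.

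## 1. Introduction

An explanation of a model is hard to trust if it changes each time it is computed. This is a concern for the TCAV method of Kim et al. (2018), which represents a concept by a direction in a hidden layer. The direction, called the CAV, is learned by contrasting $n$ concept examples with $N$ random references, so it is itself random.

Wenkmann and Garreau (2026), henceforth WG, quantified this randomness. Their main result, Theorem 4.1, says that the penalized logistic regression CAV $\beta_N$ satisfies
$$\sqrt N(\beta_N-\beta_\infty)\xrightarrow{D}\mathcal N(0,\Sigma)$$
when $n$ is fixed and $N\to\infty$.

The difficulty lies in the intercept. It tends to $-\infty$, and because of the penalty its fluctuations affect the slope at first order. WG therefore expand the logistic function in its tail and control the resulting terms with three uniform laws of large numbers. They then linearize the slope and intercept equations separately and substitute one into the other, which corrects both the score and the Hessian. Yet their final covariance looks like that of an ordinary M-estimator without an intercept. *Can one see this directly, before taking any limit?*

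We show that one can. The paper makes three contributions.

1. **A short proof.** The two score equations combine exactly into one convex problem for the slope (Lemma 1). Averages in this problem obey the usual law of large numbers and central limit theorem (Lemma 2). Theorem 1 follows from one Taylor expansion.
2. **Fewer assumptions.** The same proof gives almost sure convergence of the slope and of the rescaled intercept, whose convergence WG assume. Their surrounded mean condition is not needed.
3. **Unconditional variance decay.** A few more lines give $N\operatorname{Cov}(\beta_N)\to\Sigma$ without the uniform integrability hypothesis of WG (Corollary 1).

## 2. Related Work

**Variability of CAVs.** The statement of the central limit theorem and the formula for $\Sigma$ are due to WG, and theirs is the only earlier proof we know. Schnoor et al. (2026) build on this work in their study of the variance of TCAV scores.

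**Infinitely imbalanced logistic regression.** Without a penalty, Owen (2007) identified the limiting slope as the minimizer of a convex exponential tilting objective. Glasserman and Li (2021) proved almost sure convergence for the empirical loss and for a wider class of classifiers. Goldman and Zhang (2022) obtained asymptotic normality by a Taylor expansion with the intercept held fixed. They also noted that the variance is the sandwich variance of $e^{\beta^\top(z-\bar x)}$, which is our function $\varphi_\beta$ at zero penalty. With a penalty, holding the intercept fixed leaves a first-order term, and this is why WG need their extra steps.

**Exponential tilting and case-control weights.** Two ingredients of our proof are classical. First, the logarithm of our limiting objective is, up to scaling, a penalized Maxent loss. Fithian and Hastie (2013, Proposition 1) obtain such losses by eliminating the intercept from a Poisson likelihood. Second, in the unpenalized case our measure $\nu_N$ is the semiparametric estimate of the control distribution in a case-control study (Prentice and Pyke, 1979). Qin and Zhang (1997) compare that estimate with the empirical distribution to test goodness of fit, and Fokianos (2008) studies the same model with a penalty.

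What we add is their combination. Under $\nu_N$, the penalized logistic slope minimizes the tilting objective exactly. When $n$ is fixed, $\nu_N$ can be treated as an empirical measure, whether or not the logistic model is correct.

## 3. Preliminaries and Notation

Let $x_1,\dots,x_n\in\mathbb R^d$ be the fixed embeddings of the concept examples, with mean $\bar x$. Let $Z,z_1,z_2,\dots$ be independent with law $F_0$. The references are $z_1,\dots,z_N$. We centre everything at $\bar x$:
$$u_i:=x_i-\bar x,\qquad U_j:=z_j-\bar x,\qquad U:=Z-\bar x .$$
In particular, $\sum_i u_i=0$.

We write $\sigma(t):=(1+e^{-t})^{-1}$, and $\nu f:=\int f\,d\nu$ for a measure $\nu$. Norms are Euclidean for vectors and operator norms for matrices and higher derivatives. The symbol $\succeq$ denotes the positive semidefinite order.

## 4. Theoretical Analysis

### 4.1 Theoretical Setting

We use the setting of WG, Appendix B.1. Fix $\lambda>0$, and let $(\alpha_N,\beta_N)$ maximize
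$$
\sum_{i=1}^n\log\sigma(\alpha+\beta^\top u_i)+\sum_{j=1}^N\log\bigl(1-\sigma(\alpha+\beta^\top U_j)\bigr)-\frac\lambda2\|\beta\|^2 . \tag{1}
$$
The maximizer exists and is unique. Indeed, (1) is strictly concave and all its terms are nonpositive. On any superlevel set, the penalty therefore bounds $\beta$, and one term from each sum then bounds $\alpha$.

The CAV is $\beta_N$, and $A_N:=Ne^{\alpha_N}$ is the rescaled intercept. To describe their limits, put
$$
c:=\frac\lambda n,\qquad \varphi_\beta(u):=\exp\Bigl(\beta^\top u+\frac c2\|\beta\|^2\Bigr),\qquad Q(\beta):=\mathbb E\,\varphi_\beta(U).
$$

### 4.2 Variability of Concept Activation Vectors

Our only hypothesis is Assumption 4 of WG.

**Assumption 1 (Exponential Moments).** $\mathbb E\bigl[\|Z\|^2e^{2\beta^\top Z}\bigr]<\infty$ for all $\beta\in\mathbb R^d$.

**Theorem 1 (Asymptotic Normality of CAVs).** *Under Assumption 1, $Q$ has a unique minimizer $\beta_\infty$. Set*
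$$W:=e^{\beta_\infty^\top U},\qquad \mu:=\frac{\mathbb E[WU]}{\mathbb E[W]},\qquad A_\infty:=\frac n{\mathbb E[W]} .$$
*Then, as $N\to\infty$, we have $\beta_N\to\beta_\infty$ and $A_N\to A_\infty$ almost surely, and*
$$\sqrt N(\beta_N-\beta_\infty)\xrightarrow{D}\mathcal N(0,\Sigma),\qquad \Sigma:=H_c^{-1}V_cH_c^{-1},$$
*where*
$$H_c:=\mathbb E\bigl[W(U-\mu)(U-\mu)^\top\bigr]+\frac{\lambda}{A_\infty}I,\qquad V_c:=\mathbb E\bigl[W^2(U-\mu)(U-\mu)^\top\bigr].$$

This contains Theorem 4.1 of WG. Their Assumptions 2 and 3 postulate limits in probability for $A_N$ and $\beta_N$. Such limits are unique, so they equal ours, and $\Sigma$ is exactly their covariance matrix.

Their Assumption 1 requires that $F_0$ surround $\bar x$. It fails whenever the embeddings lie in an affine hyperplane, for instance when one unit of the layer is constant. Theorem 1 covers these cases too.

Convergence in distribution alone does not control variances, so WG add a uniform integrability hypothesis in their Corollary 1. This hypothesis holds automatically.

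**Corollary 1 (Variance Decay).** *Under Assumption 1, $\mathbb E\|\beta_N-\beta_\infty\|^4=O(N^{-2})$ and*
$$\operatorname{Cov}(\beta_N)=\frac{\Sigma}{N}+o\Bigl(\frac1N\Bigr).$$

In particular, a concept sensitivity, which has the form $a^\top\beta_N$ for a fixed gradient $a$, has variance $a^\top\Sigma a/N+o(1/N)$. Both results are proved in Appendix A.

## 5. Limitations

As in WG, the quantities $n$, $d$ and $\lambda$ are fixed, the intercept is not penalized, and (1) is maximized exactly. Our convexity bound uses $\lambda>0$, so it does not cover the unpenalized setting of Goldman and Zhang (2022). We do not treat the other CAV estimators studied by WG.

## 6. Conclusion

The logistic CAV is a convex M-estimator computed from a slightly reweighted reference sample. The fitted probabilities always sum to $n$, so the reweighting is negligible at the scale $N^{-1/2}$. Consistency, asymptotic normality and the $1/N$ decay of the variance all follow from these two facts.

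## Appendix A. Proofs of the Main Results

**Main Idea and Proof Strategy.** We proceed in two stages.

1. **Reweight the sample** (Section A.1). We construct a probability measure $\nu_N$ for which $\beta_N$ is a critical point of $\beta\mapsto\nu_N\varphi_\beta$. We then check that $\nu_N$ behaves like an empirical measure.
2. **Expand once** (Section A.2). We carry out the classical Taylor argument for M-estimators, which here also gives consistency.

The only probabilistic limit theorems used for Theorem 1 are the strong law of large numbers, the central limit theorem for i.i.d. vectors, and Slutsky's lemma.

### A.1 Setup and Preliminary Results

All derivatives are taken with respect to $\beta$. We have
$$
\nabla\varphi_\beta(u)=\varphi_\beta(u)\,(u+c\beta),\qquad 
\nabla^2\varphi_\beta(u)=\varphi_\beta(u)\bigl[(u+c\beta)(u+c\beta)^\top+cI\bigr]. \tag{2}
$$

**Integrability.** Every derivative of $\varphi_\beta(u)$ is $\varphi_\beta(u)$ times a polynomial in $u+c\beta$. Hence, on any ball $\|\beta\|\le R$, the derivatives of orders $0$ to $3$ are bounded in norm by $G_R(u):=be^{b\|u\|}$ for some constant $b=b(R)$.

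All moments of $G_R(U)$ are finite. Indeed, Assumption 1 gives $\mathbb E e^{v^\top Z}\le e^{\|v\|}+\mathbb E[\|Z\|^2e^{v^\top Z}]<\infty$ for every $v$, and, as in WG, $e^{t\|z\|}\le\sum_{s\in\{\pm1\}^d}e^{ts^\top z}$ for $t\ge0$. In particular, $Q$ may be differentiated twice under the expectation.

**The reweighted sample.** List the pooled points $u_1,\dots,u_n,U_1,\dots,U_N$ as $w_1,\dots,w_{n+N}$, and define
$$
p_k:=\sigma(\alpha_N+\beta_N^\top w_k),\qquad 
\nu_N:=\frac1N\sum_{k=1}^{n+N}(1-p_k)\,\delta_{w_k},\qquad 
Q_N(\beta):=\nu_N\varphi_\beta .
$$
The weights depend on the data, but not on the argument $\beta$ of $Q_N$.

**Lemma 1 (Exact Reduction).** *We have $\sum_kp_k=n$, so $\nu_N$ is a probability measure. Moreover,*
$$\nabla Q_N(\beta_N)=0\qquad\text{and}\qquad A_N\,Q_N(\beta_N)=n\,e^{c\|\beta_N\|^2/2}.$$

*Proof.* Since $\sum_iu_i=0$, the first-order conditions for (1) read
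$$\sum_kp_k=n,\qquad \sum_kp_kw_k=-\lambda\beta_N .$$
As $\lambda=cn$, together they give $\sum_kp_k(w_k+c\beta_N)=0$. The identity $\sigma(t)=(1-\sigma(t))e^t$ shows that
$$p_k=A_N\,e^{-c\|\beta_N\|^2/2}\;\frac{1-p_k}{N}\,\varphi_{\beta_N}(w_k).$$
Substituting this into $\sum_kp_k(w_k+c\beta_N)=0$ and into $\sum_kp_k=n$ yields the two claims. ∎

**Lemma 2 (Reweighting Is Negligible).** *Let $f$ be a fixed scalar, vector or matrix function with $\mathbb E\|f(U)\|^4<\infty$. Then, almost surely,*
$$r_N(f):=\nu_Nf-\frac1N\sum_{j=1}^Nf(U_j)=O(N^{-3/4}).$$
*Consequently, $\nu_Nf\to\mathbb Ef(U)$ almost surely, and $\sqrt N\bigl(\nu_Nf-\mathbb Ef(U)\bigr)\xrightarrow{D}\mathcal N\bigl(0,\operatorname{Cov}f(U)\bigr)$.*

*Proof.* We have $N\,r_N(f)=\sum_if(u_i)-\sum_kp_kf(w_k)$. Both sums have nonnegative weights with total $n$. Therefore
$$
\|r_N(f)\|^4\le\Bigl(\frac{2n}N\Bigr)^4\max_k\|f(w_k)\|^4\le\frac{(2n)^4}{N^3}\cdot\frac1N\sum_k\|f(w_k)\|^4 . \tag{3}
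$$
By the strong law, the last factor converges almost surely to $\mathbb E\|f(U)\|^4$, which proves the bound. Since $\sqrt N\,r_N(f)\to0$, the strong law and the central limit theorem for $\frac1N\sum_jf(U_j)$ carry over to $\nu_Nf$. ∎

### A.2 Proof of Asymptotic Normality

*Proof of Theorem 1.*

**Convexity.** Let $\nu$ be either $\nu_N$ or the law of $U$, and let $m_\nu$ be its mean. By (2), Jensen's inequality and completion of the square, for all $\beta$,
$$
\nu\nabla^2\varphi_\beta\;\succeq\;c\,(\nu\varphi_\beta)\,I\;\succeq\;c\,e^{\beta^\top m_\nu+c\|\beta\|^2/2}\,I\;\succeq\;c\,e^{-\|m_\nu\|^2/(2c)}\,I . \tag{4}
$$
Thus $Q$ is strongly convex. It has a unique minimizer $\beta_\infty$, at which $\mathbb E\nabla\varphi_{\beta_\infty}(U)=0$, and $H:=\nabla^2Q(\beta_\infty)$ is invertible.

**Taylor expansion and consistency.** Since $\nabla Q_N(\beta_N)=0$ by Lemma 1,
$$
H_N(\beta_N-\beta_\infty)=-S_N, \tag{5}
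$$
where
$$
S_N:=\nu_N\nabla\varphi_{\beta_\infty},\qquad H_N:=\int_0^1\nabla^2Q_N\bigl(\beta_\infty+t(\beta_N-\beta_\infty)\bigr)\,dt .
$$
Write $m_N$ for the mean of $\nu_N$. By Lemma 2, $S_N\to0$ and $m_N\to\mathbb EU$ almost surely. The last bound in (4) does not depend on $\beta$, so it holds for $H_N$. Hence, almost surely,
$$
\|\beta_N-\beta_\infty\|\le c^{-1}e^{\|m_N\|^2/(2c)}\,\|S_N\|\longrightarrow0 . \tag{6}
$$

**Passage to the limit.** Take $R=\|\beta_\infty\|+1$. Once $\|\beta_N\|\le R$, the mean value inequality bounds both $\|H_N-\nu_N\nabla^2\varphi_{\beta_\infty}\|$ and $|Q_N(\beta_N)-\nu_N\varphi_{\beta_\infty}|$ by $\|\beta_N-\beta_\infty\|\,\nu_NG_R$. By (6) and Lemma 2, it follows that, almost surely,
$$H_N\to H,\qquad Q_N(\beta_N)\to Q(\beta_\infty)=\kappa\,\mathbb E[W],\qquad\text{where }\kappa:=e^{c\|\beta_\infty\|^2/2}.$$
The last identity of Lemma 1 now gives $A_N\to n/\mathbb E[W]=A_\infty$.

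By Lemma 2, $\sqrt N S_N\xrightarrow{D}\mathcal N(0,V)$ with $V:=\operatorname{Cov}\nabla\varphi_{\beta_\infty}(U)$. So (5) and Slutsky's lemma yield
$$\sqrt N(\beta_N-\beta_\infty)=-H_N^{-1}\sqrt N\,S_N\xrightarrow{D}\mathcal N\bigl(0,H^{-1}VH^{-1}\bigr).$$

It remains to identify this matrix. We have $\varphi_{\beta_\infty}(U)=\kappa W$, so $\nabla Q(\beta_\infty)=0$ means $c\beta_\infty=-\mu$. Also $c\,\mathbb E[W]=\lambda/A_\infty$. Therefore (2) gives $H=\kappa H_c$ and $V=\kappa^2V_c$, and $H^{-1}VH^{-1}=\Sigma$. ∎

### A.3 Convergence of the Covariance

*Proof of Corollary 1.* By Lemma 1 and (4), $\beta_N$ minimizes $Q_N$. With Jensen's inequality, this gives
$$e^{\beta_N^\top m_N+c\|\beta_N\|^2/2}\le Q_N(\beta_N)\le Q_N(0)=1,$$
so $\|\beta_N\|\le2\|m_N\|/c$.

Put $D_N:=\|m_N-\mathbb EU\|$, and let $C$ denote a sufficiently large deterministic constant independent of $N$. If $D_N\le1$, the inequality in (6) gives $\|\beta_N-\beta_\infty\|\le C\|S_N\|$. If $D_N>1$, then
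$$\|\beta_N-\beta_\infty\|\le\frac2c\bigl(\|\mathbb EU\|+D_N\bigr)+\|\beta_\infty\|\le CD_N .$$
In both cases,
$$\|\beta_N-\beta_\infty\|\le C\bigl(\|S_N\|+D_N\bigr). \tag{7}$$

Each of $\|S_N\|$ and $D_N$ has the form $\|\nu_Nf\|$, where $f(U)$ is centred and has a finite fourth moment. For such $f$, expanding the fourth power in each coordinate gives $\mathbb E\|\frac1N\sum_jf(U_j)\|^4=O(N^{-2})$. Taking expectations in (3) gives $\mathbb E\|r_N(f)\|^4=O(N^{-3})$. By (7), therefore, $\mathbb E\|\beta_N-\beta_\infty\|^4=O(N^{-2})$.

Finally, if random vectors converge in distribution and have bounded fourth moments, then their first and second moments converge to those of the limit (van der Vaart, 1998, Section 2.5). Applying this to $\sqrt N(\beta_N-\beta_\infty)$ gives $N\operatorname{Cov}(\beta_N)\to\Sigma$. ∎
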